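\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}

\def\Rb{\mathbb{R}}
\def\Rbnk{\mathbb{R}^{n\times k}}
\def\iSt{\mathrm{iSt}}
\def\Og{\mathrm{O}}
\def\grad{\mathrm{grad}}
\def\sym{\mathrm{sym}}
\def\skew{\mathrm{skew}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}}
\def\cond{\mathrm{cond}}
\def\Mb{\mathbf{M}}
\def\Pc{\mathcal{P}}
\def\PM{\mathcal{P}_{\mathbf{M}}}
\def\Ac{\mathcal{A}}
\def\Eb{\mathbb{E}}
\newcommand{\symset}{\mathrm{Sym}}

\begin{document}

\title{The price of Lyapunov-free metrics on the indefinite Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of Lyapunov-free metrics}
\institute{}
\maketitle

\begin{abstract}
On the indefinite Stiefel manifold, the Riemannian gradient for a tractable metric is obtained from a Lyapunov equation. Tiep, An, Oanh, and Son avoid this equation by changing the metric. We determine how much conditioning such a change must lose. We consider all metrics whose gradient is a sum of a prescribed number of terms $PG^TQ$ and $PGQ$, where $G$ is the Euclidean gradient and the coefficients depend arbitrarily on the point. At every point, the number of terms needed for a condition number of at most $17/8$ relative to the tractable metric is, up to absolute constants, the number of orders of magnitude occupied by the eigenvalues of the Lyapunov coefficient. On the ball of radius $R$ in a $J$-orthogonal group with both inertia indices at least $(r+1)^3$, the best worst-case condition number relative to the Euclidean metric, with $r$ terms of each kind, is given exactly by a Zolotarev number. It is of order $R^{2/r}$, against $R^4$ for the generalized canonical metric, and an explicit metric attains it. We derive global complexity bounds for gradient descent in the new metrics under a standard smoothness assumption, and lower bounds for the linearized iteration on consistent Procrustes problems of full rank.
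\end{abstract}

\section{Introduction}
Eigenvalue problems for definite pencils and Procrustes problems for indefinite scalar products lead to the minimization of a smooth function over the \emph{indefinite Stiefel manifold}
$$\iSt_{A,J}(k,n):=\{X\in\Rbnk\ :\ X^TAX=J\},$$
where $A$ is symmetric and nonsingular, $J$ is symmetric, and $J^2=I_k$; see \cite{TiepSon}. The orthogonal and generalized Stiefel manifolds are its compact instances. For $A=J=\diag(I_p,-I_q)$, it is the \emph{$J$-orthogonal group} $\Og(p,q)$, which is unbounded if $p,q\geq1$.

A Riemannian metric for optimization has to meet two demands. It should resemble the Hessian of the cost function \cite{MishS16}, and its gradient should be cheap. The \emph{tractable metrics} $\tr(Z_1^T\Mb Z_2)$ of \cite{TiepSon} serve the first purpose. For example, the Hessian of a consistent least squares problem of full rank is of this form. Their gradient, however, involves a Lyapunov equation with the coefficient
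\begin{equation}\label{eq:C}
C=X^TA\Mb^{-1}AX .
\end{equation}
Tiep, An, Oanh, and Son \cite{TAOS} met the second demand with their \emph{generalized canonical metric}, which is modeled on the metrics of \cite{EdelAS98,GSAS21} and makes this coefficient a scalar matrix. They asked how the Lyapunov equation can be avoided, why it appears for some Stiefel-type manifolds and not for others, and how the change of metric affects gradient descent. The last question was studied there by experiments.

Later works treat the second-order geometry \cite{Sato26}, more general quadratic constraints \cite{PengG26a}, and metrics built from explicit projectors \cite{GoyeF26}. Peng and Gao \cite{PengG26b} minimize the condition number of the Hessian over a family of metrics obtained by reshaping the constraint. Each of these works concerns particular metrics. To our knowledge, it has not been settled whether some other closed formula could meet both demands, or what the best formula of a given length can achieve.

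\paragraph{Contribution}
We settle these two questions when the target is a tractable metric. Say that a metric has \emph{type} $(r,s)$ if its gradient is a sum of $r$ terms $PG^TQ$ and $s$ terms $PGQ$, where $G$ is the Euclidean gradient. No restriction is placed on the coefficients. The generalized canonical metric has type $(1,1)$.

First, we find the required length at every point of every indefinite Stiefel manifold. Let $\sigma$ be the largest number of eigenvalues of $C$ whose consecutive ratios are at least $16$. Then type $(\sigma,\sigma+1)$ suffices for a relative condition number of at most $17/8$, while every metric of type $(r,s)$ has condition number at least $\lfloor\sigma/2\rfloor/(5r+5s)$ (Theorems~\ref{thm:upper} and~\ref{thm:every}).

Second, we find the exact price of a formula of given length (Theorem~\ref{thm:exact}). On the set $\|X\|\leq R$ in $\Og(p,q)$, with $s\geq r$ and with $p,q$ large compared with $r,s$, the least worst-case condition number relative to the Euclidean metric is
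$$D_r(R^4)=\frac{1+\zeta_r(R^4)}{1-\zeta_r(R^4)}\asymp R^{2/r},$$
where $\zeta_r$ is a Zolotarev number. The generalized canonical metric gives $R^4$, although a metric of the same type gives $(R^2+R^{-2})/2$. If intermediate results may be reused, then $\Theta(\log\log R)$ matrix products and inversions are necessary and sufficient for a condition number of at most $2$, provided that $p,q\geq1+\log_2R$.

Third, we draw the consequences for gradient descent (Theorems~\ref{thm:global} and~\ref{thm:procrustes}). In the setting just described, $\zeta_r(R^4)$ is the best worst-case local convergence factor of fixed-step descent for a nearest point problem with zero residual. Drawing a new metric of type $(1,1)$ at each step reduces the slowdown to $\mathcal{O}(\log R)$. For $p,q\geq1+\log_2R$, this is optimal for the linearized iteration among Armijo schemes chosen independently of the initial error. Fully adaptive schemes still need $\Omega(\log\log R)$ steps.

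The constructions use classical tools: Zolotarev's rational functions, the alternating direction implicit (ADI) method \cite{Wach13}, and the scaled sign iteration \cite{ByerX08,Robe80}. Approximate inverses of low Kronecker rank are also well known \cite{Gras04}. The closest earlier lower bounds concern the scalar function $1/(x+y)$. Oseledets \cite{Osel07} bounded the error of its separable approximations, and Moussa \cite{Mous20} determined the optimal ones in relative error. Moussa's theorem, of which Lemma~\ref{lem:cauchy} below is a form, governs formulae whose coefficients are functions of $C$. Our main new step is to treat arbitrary, noncommuting coefficients together with transposed terms.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the setting. The new metrics are constructed in Section~\ref{sec:metrics}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:descent} deals with gradient descent, and Section~\ref{sec:concl} concludes the paper.

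\paragraph{Notation}
We write $\langle P,Q\rangle=\tr(P^TQ)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$. The symmetric and skew-symmetric parts of a square matrix are $\sym(\cdot)$ and $\skew(\cdot)$, and $\symset(k)$ is the space of symmetric $k\times k$ matrices. The abbreviation spd means symmetric positive-definite, and $\preceq$ is the semidefinite order. The matrix $|P|$ has the entries $|P_{ij}|$. Expectation is denoted by $\Eb$.

\section{Preliminaries}\label{sec:prelim}
We assume that $n\geq2$ and that the manifold is nonempty. Fix one of its points $X$ and set $N:=AX$. By \cite{TiepSon}, the tangent space is
$$T_X=\{Z\in\Rbnk\ :\ \sym(N^TZ)=0\},$$
and its Euclidean orthogonal complement is $\{NU:U\in\symset(k)\}$.

For a metric $g$, the Riemannian gradient of a function $f$ with a smooth extension $\bar f$ is $\Pc_g(\nabla\bar f(X))$. Here the \emph{gradient operator} $\Pc_g:\Rbnk\to T_X$ is defined by $g(\Pc_g(G),Z)=\langle G,Z\rangle$ for $Z\in T_X$. It is self-adjoint and positive-semidefinite on $\Rbnk$, with range $T_X$. Conversely, each operator with these properties comes from exactly one inner product on $T_X$.

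Throughout, $\Mb$ is an spd matrix that depends smoothly on $X$. It defines the target metric $\langle Z_1,Z_2\rangle_\Mb:=\tr(Z_1^T\Mb Z_2)$, with norm $\|\cdot\|_\Mb$ and gradient operator $\PM$. Put $Y:=\Mb^{-1}N$, so that the matrix \eqref{eq:C} is $C=N^TY$. Then \cite[Prop.~3.3]{TiepSon}
\begin{equation}\label{eq:PM}
\PM(G)=\Mb^{-1}G-YU,\qquad CU+UC=2\,\sym(Y^TG).
\end{equation}

\begin{definition}
Let $r,s\geq1$. A metric $g$ is \emph{Lyapunov-free of type} $(r,s)$ at $X$ if there are real matrices $P_l,Q_l,P'_l,Q'_l$ such that
\begin{equation}\label{eq:type}
\Pc_g(G)=\sum_{l=1}^rP_lG^TQ_l+\sum_{l=1}^sP'_lGQ'_l\quad\text{for all }G\in\Rbnk .
\end{equation}
Its \emph{condition number} $\cond_X(g)$ relative to $\Mb$ is the least ratio $\lambda_2/\lambda_1$ of positive numbers such that
\begin{equation}\label{eq:cond}
\lambda_1\PM\preceq\Pc_g\preceq\lambda_2\PM .
\end{equation}
\end{definition}
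When no point is mentioned, the type is required at all points. Note that \eqref{eq:cond} is equivalent to $\lambda_1g(Z,Z)\leq\|Z\|_\Mb^2\leq\lambda_2g(Z,Z)$ on $T_X$. In particular,
\begin{equation}\label{eq:step}
\|\Pc_g(G)\|_\Mb^2\leq\lambda_2\langle G,\Pc_g(G)\rangle .
\end{equation}

We will test metrics on matrices of rank one. For $u,v\in\Rb^k$, let
$$\psi_g(u,v):=\langle Nuv^T,\Pc_g(Nuv^T)\rangle ,$$
and define $\psi_\Mb$ in the same way from $\PM$. By \eqref{eq:PM}, $\PM(G)$ is the $\Mb$-orthogonal projection of $\Mb^{-1}G$ along $\{YU:U\in\symset(k)\}$. Hence
\begin{equation}\label{eq:psimin}
\psi_\Mb(u,v)=\min_{U\in\symset(k)}\tr\big((uv^T-U)^TC(uv^T-U)\big).
\end{equation}
If $u,v$ are orthonormal eigenvectors of $C$ with eigenvalues $x,y$, this becomes
\begin{equation}\label{eq:psiM}
\psi_\Mb(u,v)=\min_{\alpha\in\Rb}\big(x(1-\alpha)^2+y\alpha^2\big)=\frac{xy}{x+y}.
\end{equation}

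Finally, we recall Zolotarev's problem; see \cite{Akhi90,BeckT19,Wach13}. Let $0<a<b$ and $\kappa:=b/a$. For positive \emph{shifts} $\omega_1,\dots,\omega_r$, set
\begin{equation}\label{eq:B}
B(x):=\prod_{l=1}^r\frac{\omega_l-x}{\omega_l+x},\qquad
\zeta_r(\kappa):=\min_{\omega_1,\dots,\omega_r}\ \max_{a\leq x\leq b}B(x)^2 .
\end{equation}
Let $\mathsf K(\cdot)$ be the complete elliptic integral of the first kind as a function of the modulus. The optimal shifts are $\omega_l=b\,\mathrm{dn}((2l-1)\mathsf K/(2r))$, where $\mathrm{dn}$ and $\mathsf K$ have the modulus $\sqrt{1-\kappa^{-2}}$. For these shifts, there are \emph{alternation points} $a=x_0<x_1<\dots<x_r=b$ with
\begin{equation}\label{eq:alt}
B(x_i)=(-1)^i\sqrt{\zeta_r(\kappa)} .
\end{equation}
Moreover, $\mu(\zeta_r(\kappa))=\pi^2r/\mu(1/\kappa)$, where $\mu(x):=\frac\pi2\mathsf K(\sqrt{1-x^2})/\mathsf K(x)$. This decreasing function satisfies $\mu(x)\mu(\frac{1-x}{1+x})=\pi^2/2$ and $\log(1/x)<\mu(x)<\log(4/x)$ on $(0,1)$; see \cite[Chap.~5]{AndeVV97}. Therefore, the number
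$$D_r(\kappa):=\frac{1+\zeta_r(\kappa)}{1-\zeta_r(\kappa)}$$
is determined by $\mu(1/D_r(\kappa))=\mu(1/\kappa)/(2r)$, and
\begin{equation}\label{eq:Dr}
\tfrac14\kappa^{1/(2r)}<D_r(\kappa)<(4\kappa)^{1/(2r)},\qquad D_{2r}(\kappa)=D_1(D_r(\kappa)).
\end{equation}
For $r=1$, the optimal shift is $\sqrt{ab}$ and $D_1(\kappa)=\frac12(\kappa^{1/2}+\kappa^{-1/2})$.

\section{Lyapunov-free approximations of a tractable metric}\label{sec:metrics}
Solving the equation in \eqref{eq:PM} inexactly would produce a direction that is not tangent. We therefore move the approximation to the skew-symmetric component of the gradient. Set
$$H:=\Mb^{-1}-YC^{-1}Y^T,\qquad S:=\skew(C^{-1}Y^TG).$$
By a \emph{kernel of length} $r$, we mean a positive function $\varphi(x,y)=\sum_{l=1}^r\phi_l(x)\phi_l(y)$ on $(0,\infty)^2$ with smooth real functions $\phi_l$. For such a kernel, define
\begin{equation}\label{eq:Pphi}
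\Pc_\varphi(G):=HG+2Y\Phi(S)C,\qquad \Phi(S):=\sum_{l=1}^r\phi_l(C)\,S\,\phi_l(C).
\end{equation}

\begin{proposition}\label{prop:kernel}
The map $\Pc_\varphi$ is the gradient operator of a Riemannian metric $g_\varphi$ on $\iSt_{A,J}(k,n)$. This metric has type $(r,r+1)$, and type $(r,r)$ if $k=n$. Let $c_1,\dots,c_k$ be the eigenvalues of $C$. Then \eqref{eq:cond} holds for $g_\varphi$ if and only if $[\lambda_1,\lambda_2]$ contains the numbers
$$(c_i+c_j)\,\varphi(c_i,c_j),\qquad i\neq j,$$
and, when $k<n$, the number $1$.
\end{proposition}

{\it Proof}
The matrix $\Mb^{1/2}H\Mb^{1/2}$ is an orthogonal projector. Thus $H\succeq0$, and the null space of $H$ is the range of $N$. In particular, $H=0$ if $k=n$. Since $N^T\Pc_\varphi(G)=2C\Phi(S)C$ is skew-symmetric, $\Pc_\varphi$ maps into $T_X$. Let $S'$ correspond to a second matrix $G'$. With entries taken in an orthonormal eigenbasis of $C$, we have $\Phi(S)_{ij}=\varphi(c_i,c_j)S_{ij}$ and
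\begin{equation}\label{eq:form}
\langle G',\Pc_\varphi(G)\rangle=\langle G',HG\rangle+2\sum_{i\neq j}c_ic_j\,\varphi(c_i,c_j)\,S'_{ij}S_{ij}.
\end{equation}
So $\Pc_\varphi$ is self-adjoint and positive-semidefinite. It vanishes exactly when $G=NF$ for some $F$ and $S=\skew(F)=0$. Its range is therefore $T_X$. It depends smoothly on $X$, and its type is read off from \eqref{eq:Pphi}.

Now let $\Phi$ multiply the entries by $1/(c_i+c_j)$ instead. The right-hand side of \eqref{eq:Pphi} is still tangent, and it equals $\Mb^{-1}G-YU$ with $U=C^{-1}Y^TG-2\Phi(S)C$. This $U$ is symmetric because $U-U^T=2S-2(\Phi(S)C+C\Phi(S))=0$. Hence we obtain $\PM(G)$, and \eqref{eq:form} holds for $\PM$ with $1/(c_i+c_j)$ in place of $\varphi(c_i,c_j)$. Comparing the two quadratic forms proves that the stated condition is sufficient. For its necessity, take $G=NF$ with $F$ skew-symmetric and supported on one pair of entries, and, if $k<n$, take $G\neq0$ with $Y^TG=0$.
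\qed

Given shifts $\omega_1,\dots,\omega_r$, the \emph{ADI kernel} is defined by
$$\phi_l(x)=\frac{\sqrt{2\omega_l}}{\omega_l+x}\prod_{i<l}\frac{\omega_i-x}{\omega_i+x}.$$
The identity $1-\frac{(\omega-x)(\omega-y)}{(\omega+x)(\omega+y)}=\frac{2\omega(x+y)}{(\omega+x)(\omega+y)}$ and telescoping give
\begin{equation}\label{eq:adi}
(x+y)\,\varphi(x,y)=1-B(x)B(y).
\end{equation}
We call the corresponding $g_\varphi$ an \emph{ADI metric}. Let us say that the shifts \emph{cover} $C$ if every eigenvalue of $C$ lies in some interval $[\omega_l/4,4\omega_l]$. Further, let $\sigma(X)$ be the largest length of a sequence $y_1,y_2,\dots$ of eigenvalues of $C$ with $y_{i+1}\geq16y_i$.

\begin{theorem}\label{thm:upper}
Let $0<a<b$ and $\kappa=b/a$.
\begin{itemize}
\item[i)] The ADI metric $g$ with the $r$ optimal shifts for $[a,b]$ satisfies $\cond_X(g)\leq D_r(\kappa)$ wherever the spectrum of $C$ lies in $[a,b]$.
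\item[ii)] An ADI metric $g$ whose shifts cover $C$ satisfies $\cond_X(g)\leq17/8$. At most $\sigma(X)$ shifts are needed for a cover.
\item[iii)] For each $\ell\geq1$, there is a metric $g$ with $\cond_X(g)\leq\kappa^{2^{-\ell}}$ wherever the spectrum of $C$ lies in $[a,b]$, for which $\Phi(S)$ is computed from $C$ and $S$ by $\ell$ inversions and $2\ell$ products of $k\times k$ matrices.
\end{itemize}
\end{theorem}

{\it Proof}
i) By \eqref{eq:adi}, the numbers in Proposition~\ref{prop:kernel} lie between $1-\zeta_r(\kappa)$ and $1+\zeta_r(\kappa)$.

ii) At an eigenvalue of $C$, one factor of $B$ has modulus at most $3/5$, and the others have modulus less than $1$. The numbers in Proposition~\ref{prop:kernel} thus lie in $[16/25,34/25]$. To find a cover, let $y_1$ be the smallest eigenvalue, and let $y_{i+1}$ be the smallest eigenvalue that is at least $16y_i$, as long as there is one. The shifts $4y_i$ cover $C$.

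iii) Put $\kappa_0=\kappa$, $C_0=C/\sqrt{ab}$, $S_0=S/(2\sqrt{ab})$, and
$$\kappa_{i+1}=D_1(\kappa_i),\qquad C_{i+1}=\frac{C_i+C_i^{-1}}{2\sqrt{\kappa_{i+1}}},\qquad S_{i+1}=\frac{S_i+C_i^{-1}S_iC_i^{-1}}{2\sqrt{\kappa_{i+1}}}.$$
Then $\Phi(S):=S_\ell$ corresponds to a kernel $\varphi$ of length $2^\ell$. Let $x^{(i)}$ arise from a number $x$ as $C_i$ arises from $C$. By induction, $x^{(i)}\in[\kappa_i^{-1/2},\kappa_i^{1/2}]$ for $x\in[a,b]$. Repeated use of $(x+y)(1+\frac1{xy})=x+\frac1x+y+\frac1y$ yields
$$(x+y)\,\varphi(x,y)=\tfrac12\big(x^{(\ell)}+y^{(\ell)}\big)\in[\kappa_\ell^{-1/2},\kappa_\ell^{1/2}].$$
Hence $\cond_X(g_\varphi)\leq\kappa_\ell$, and the claim follows from $\kappa_{i+1}\leq\sqrt{\kappa_i}$.
\qed

\begin{remark}\label{rem:group}
Consider $\Og(p,q)$ with $\Mb=I_n$. Here $C=X^TX$ and $S=\skew(JX^TG)$. As $X^{-1}=JX^TJ$, the spectrum of $C$ lies in $[R^{-2},R^2]$ if and only if $\|X\|\leq R$.

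The generalized canonical metric has the gradient $\rho XJS$ with a parameter $\rho>0$; see \cite{TAOS}. It is $g_\varphi$ for $\varphi=\rho/(2xy)$. By Proposition~\ref{prop:kernel}, its condition number for $\|X\|\leq R$ is at most $R^4$, with equality if $R^2$ and $R^{-2}$ are multiple eigenvalues of $C$.

The kernel $\varphi=\frac12(1+\frac1{xy})$ gives the inversion-free gradient
$$XJ\,\skew(JX^TG)+\skew(GX^TJ)JX .$$
Since $(x+y)\varphi=\frac12(x+\frac1x+y+\frac1y)$, its condition number for $\|X\|\leq R$ is at most $(R^2+R^{-2})/2$.
\end{remark}

\begin{remark}\label{rem:exact}
Let $\nu$ be the number of distinct eigenvalues of $C$. Taking them as shifts gives $B(C)=0$, so the tractable metric itself has type $(\nu,\nu+1)$ at $X$. Conversely, if it has type $(r,s)$, then $r+s\geq\nu-1$. Indeed, let $z$ be a sum of unit eigenvectors, one for each distinct eigenvalue, and let $G=NC^{-1}zz^T$. The matrix $U$ in \eqref{eq:PM} is then represented by a Cauchy matrix of rank $\nu$. So $\PM(G)$ has rank at least $\nu-1$, whereas $G$ has rank one. The closed formulae for the orthogonal Stiefel manifold with $\Mb=I_n$ and for the generalized Stiefel manifold with $\Mb=A$ are instances of $\nu=1$.
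\end{remark}

\section{Lower bounds for Lyapunov-free metrics}\label{sec:lower}
We now allow arbitrary coefficients in \eqref{eq:type}. We first record which spectra the matrix $C$ can have.

\begin{lemma}\label{lem:spectra}
Let $A$ have $p$ positive and $q$ negative eigenvalues. In both statements below, repeated numbers are counted with multiplicity.
\begin{itemize}
\item[i)] Let $\Mb$ be constant, and let $a_0$ be the spectral radius of $\Mb^{-1}A$. Any list of at most $\min(p,q,\lceil k/2\rceil)$ numbers in $[a_0,b]$ is part of the spectrum of $C$ at some point of $\iSt_{A,J}(k,n)$ where $\|C\|\leq b$.
\item[ii)] On $\Og(p,q)$ with $\Mb=I_n$, any list of at most $\min(p,q)$ numbers in $[R^{-2},R^2]$ is part of the spectrum of $C$ at some point where $\|X\|\leq R$.
\end{itemize}
\end{lemma}

{\it Proof}
i) Multiplying $X$ on the left by a nonsingular matrix and on the right by an orthogonal one, we may assume that $\Mb=I_n$, $A=\diag(\alpha_1,\dots,\alpha_n)$, and $J$ is diagonal. This does not change the spectrum of $C$, and $a_0=\max|\alpha_i|$. With $V=|A|^{1/2}X$, we have $V^T\mathrm{sign}(A)V=J$ and $C=V^T|A|V$.

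Start from a feasible $V$ whose columns are distinct coordinate vectors. At least $\lceil k/2\rceil$ of these coordinates carry the same sign. Hence we can assign disjoint coordinate planes of signature $(1,1)$ to the numbers of the list, in such a way that each plane contains a column of $V$. Apply a hyperbolic rotation in each plane. The matrix $C$ is then block diagonal, with one block for each plane, and its remaining diagonal entries are at most $a_0$. The largest eigenvalue of a block depends continuously on its angle, is at most $a_0$ at angle zero, and tends to infinity. It therefore takes the assigned value.

ii) Take a direct sum of hyperbolic rotations and an identity matrix. A rotation with angle $\vartheta$ contributes the eigenvalues $\mathrm e^{\pm2\vartheta}$ to $C=X^TX$.
\qed

\subsection{A bound at every point}
A formula of type $(r,s)$ maps a matrix of rank one to a matrix of rank at most $r+s$. We construct matrices of rank one whose exact gradient is poorly aligned with every tangent vector of low rank.

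Assume that $m:=\lfloor\sigma(X)/2\rfloor\geq1$. Let $e_1,\dots,e_{2m}$ be orthonormal eigenvectors of $C$ with eigenvalues $y_i$ such that $y_{i+1}\geq16y_i$. For signs $\varepsilon\in\{\pm1\}^{2m}$, define
$$u=\sum_{i\text{ odd}}\varepsilon_i2^iy_i^{-1/2}e_i,\qquad v=\sum_{j\text{ even}}\varepsilon_j2^{-j}e_j,\qquad G_\varepsilon:=Nuv^T .$$
For a metric $g$, put
$$\theta_i(g):=\frac{\psi_g(e_{2i-1},e_{2i})}{\psi_\Mb(e_{2i-1},e_{2i})},\qquad i=1,\dots,m.$$

\begin{lemma}\label{lem:capacity}
The following statements hold.
\begin{itemize}
\item[i)] $|\langle G_\varepsilon,Z\rangle|\leq\sqrt{\rank\,Z}\,\|Z\|_\Mb$ for all $\varepsilon$ and all $Z\in T_X$.
\item[ii)] For every metric $g$, there is $\varepsilon$ with $\langle G_\varepsilon,\Pc_g(G_\varepsilon)\rangle\geq\frac15\sum_{i=1}^m\theta_i(g)$.
\item[iii)] If $g$ has type $(r,s)$ at $X$ and $\Pc_g\preceq\lambda\PM$, then $\sum_{i=1}^m\theta_i(g)\leq5\lambda(r+s)$.
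\end{itemize}
\end{lemma}

{\it Proof}
We use coordinates with respect to $e_1,\dots,e_{2m}$.

i) The matrix $\Omega=N^TZ$ is skew-symmetric. Define $2m\times2m$ matrices by $W_{ij}=y_i^{-1/2}\Omega_{ij}$, by $\Xi_{ij}=y_i^{1/2}(u_iv_j-u_jv_i)$ for $i<j$, and by $\Xi_{ij}=0$ for $i\geq j$. Then
$$\langle G_\varepsilon,Z\rangle=u^T\Omega v=\sum_{i<j}\Omega_{ij}(u_iv_j-u_jv_i)=\langle W,\Xi\rangle .$$
Let $i<j$. If $i$ is odd and $j$ is even, then $|\Xi_{ij}|=2^{i-j}$. If $i$ is even and $j$ is odd, then $|\Xi_{ij}|=(y_i/y_j)^{1/2}2^{j-i}\leq2^{i-j}$. The other entries vanish. So the row and column sums of $|\Xi|$ are at most $1$, and $\|\Xi\|\leq1$.

The matrix $W$ is a compression of $C^{-1/2}N^TZ$, and $C^{-1/2}N^T\Mb^{-1/2}$ has orthonormal rows. Hence $\rank\,W\leq\rank\,Z$ and $\|W\|_F\leq\|Z\|_\Mb$. Finally, $|\langle W,\Xi\rangle|$ is bounded by the sum of the singular values of $W$, which is at most $\sqrt{\rank\,W}\,\|W\|_F$.

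ii) Let the signs be independent and uniformly distributed. All mixed terms have mean zero, so that
$$\Eb\langle G_\varepsilon,\Pc_g(G_\varepsilon)\rangle=\sum_{i\text{ odd}}\ \sum_{j\text{ even}}u_i^2v_j^2\,\psi_g(e_i,e_j)\geq\sum_{i\text{ odd}}\frac{\psi_g(e_i,e_{i+1})}{4y_i}.$$
By \eqref{eq:psiM}, $\psi_\Mb(e_i,e_{i+1})\geq\frac{16}{17}y_i$. The claim follows from $\frac4{17}>\frac15$.

iii) Take $\varepsilon$ from ii). The matrix $Z=\Pc_g(G_\varepsilon)$ has rank at most $r+s$. By i) and \eqref{eq:step},
$$\langle G_\varepsilon,Z\rangle^2\leq(r+s)\|Z\|_\Mb^2\leq\lambda(r+s)\langle G_\varepsilon,Z\rangle .$$
Thus $\frac15\sum_i\theta_i(g)\leq\langle G_\varepsilon,Z\rangle\leq\lambda(r+s)$.
\qed

A long formula may still be cheap to evaluate, as Theorem~\ref{thm:upper}\,iii) shows. To account for this, consider \emph{matrix programs}. Such a program starts from $G$ and from arbitrary matrices that do not depend on $G$. Each instruction forms a linear combination with coefficients independent of $G$, a transpose, a product, or an inverse. The \emph{cost} is the number of products and inversions. The program \emph{computes} $\Pc_g$ if its output is $\Pc_g(G)$ for all $G$ in a nonempty open set.

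\begin{theorem}\label{thm:every}
Let $X$ be any point of $\iSt_{A,J}(k,n)$, and let $\Mb$ be any spd matrix. Every metric $g$ of type $(r,s)$ at $X$ satisfies
$$\cond_X(g)\geq\frac{\lfloor\sigma(X)/2\rfloor}{5(r+s)} .$$
If $\Pc_g$ is computed by a matrix program of cost $\ell$, then $g$ has type $(5^\ell,5^\ell)$ at $X$.
\end{theorem}

{\it Proof}
The bound is trivial for $m=0$. Otherwise, \eqref{eq:cond} gives $\theta_i(g)\geq\lambda_1$, and Lemma~\ref{lem:capacity}\,iii) yields $m\lambda_1\leq5\lambda_2(r+s)$.

For the second claim, differentiate the program at an admissible $G$ in a direction $E$. As $\Pc_g$ is linear, the derivative of the output is $\Pc_g(E)$. We maintain a list of terms $PEQ$ and $PE^TQ$, consisting of mutually transposed pairs, whose span contains the derivatives of all matrices formed so far. Initially, the list is $E,E^T$. Linear combinations and transposes require no new terms.

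The derivative of a product $UV$ is $\dot UV+U\dot V$. It suffices to append the old terms multiplied by $V$ on the right or by $U$ on the left, where the sizes fit, together with their transposes. This multiplies the size of the list by at most $5$. The derivative of an inverse is $-U^{-1}\dot UU^{-1}$, which multiplies the size by at most $3$. In the end, there are at most $5^\ell$ terms of each kind.
\qed

Together with Theorem~\ref{thm:upper}\,ii), this shows that the least value of $r+s$ that permits $\cond_X(g)\leq17/8$ lies between $\frac8{85}\lfloor\sigma(X)/2\rfloor$ and $2\sigma(X)+1$.

\begin{corollary}\label{cor:loglog}
Consider $\Og(p,q)$ with $\Mb=I_n$ and $p,q\geq1+\log_2R$. The least cost of matrix programs that compute the gradient of a metric $g$ with $\cond_X(g)\leq2$ for all $\|X\|\leq R$ is $\Theta(\log\log R)$ as $R\to\infty$, with absolute constants.
\end{corollary}

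{\it Proof}
For the upper bound, use Theorem~\ref{thm:upper}\,iii) with $\ell=\lceil\log_2\log_2R^4\rceil$. For the lower bound, apply Lemma~\ref{lem:spectra}\,ii) to the numbers $16^iR^{-2}$, $0\leq i\leq\log_2R$. It gives a point with
\begin{equation}\label{eq:sigmaR}
\|X\|\leq R,\qquad\sigma(X)>\log_2R .
\end{equation}
By Theorem~\ref{thm:every}, the cost $\ell$ at this point satisfies $20\cdot5^\ell\geq\lfloor\sigma(X)/2\rfloor$.
\qed

\subsection{The exact price of a given type}
For a fixed type, the loss is in fact a power of $\kappa$. The scalar ingredient is the following form of Moussa's theorem \cite{Mous20}, for which we include a short proof.

\begin{lemma}\label{lem:cauchy}
Let $x_0,\dots,x_r$ be the points in \eqref{eq:alt}. If $|\delta_{ij}|<\zeta_r(\kappa)$ for all $i,j$, then the matrix with the entries $(1+\delta_{ij})/(x_i+x_j)$, $0\leq i,j\leq r$, is nonsingular.
\end{lemma}

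{\it Proof}
Write $\zeta=\zeta_r(\kappa)$, $\Gamma_{ij}=1/(x_i+x_j)$, and $\Sigma=\diag((-1)^i)$. By \eqref{eq:alt} and \eqref{eq:adi}, the optimal ADI kernel satisfies $(\varphi(x_i,x_j))_{ij}=\Gamma-\zeta\Sigma\Gamma\Sigma$. Each $\phi_l$ is a polynomial of degree $r-1$ divided by $\chi(x)=\prod_l(x+\omega_l)$. Put $w_j=\chi(x_j)/\prod_{i\neq j}(x_i-x_j)$. Up to sign, $\sum_j\phi_l(x_j)w_j$ is a divided difference of order $r$ of that polynomial, so it vanishes. Hence $\Gamma w=\zeta\Sigma\Gamma\Sigma w$.

The vector $z=\Sigma w$ is positive. All minors of $\Gamma$ are positive by Cauchy's determinant formula, so $\Sigma\Gamma^{-1}\Sigma=|\Gamma^{-1}|$. It follows that $z=\zeta|\Gamma^{-1}|\Gamma z$. For $\Delta_{ij}=\delta_{ij}\Gamma_{ij}$, we obtain $|\Gamma^{-1}\Delta|z<z$ entrywise. Thus $\Gamma^{-1}\Delta$ is a strict contraction in a weighted maximum norm, and $\Gamma+\Delta$ is nonsingular.
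\qed

\begin{theorem}\label{thm:exact}
Let $x_0,\dots,x_r$ be the alternation points for $[a,b]$, and let $d:=s(r+1)+2$. Let $\tilde C$ be an spd matrix of which every $x_i$ is an eigenvalue of multiplicity at least $d$. If $\eta^{-1}\tilde C\preceq C\preceq\eta\tilde C$ at $X$ for some $\eta\geq1$, then every metric $g$ of type $(r,s)$ at $X$ satisfies
$$\cond_X(g)\geq\eta^{-2}D_r(b/a).$$
\end{theorem}

{\it Proof}
The range of $\Pc_g$ is orthogonal to $N(uv^T+vu^T)$. Therefore, $\psi_g(u,v)=-\langle Nvu^T,\Pc_g(Nuv^T)\rangle$. Inserting \eqref{eq:type} gives
\begin{equation}\label{eq:key}
\begin{aligned}
\psi_g(u,v)={}&-\sum_{l=1}^r(u^TN^TQ_lu)(v^TN^TP_lv)\\
&-\sum_{l=1}^s(v^TN^TP'_lNu)(v^TQ'_lu).
\end{aligned}
\end{equation}
For each $i$, choose a unit eigenvector $u_i$ of $\tilde C$ for $x_i$. For each $j$, choose a unit eigenvector $v_j$ of $\tilde C$ for $x_j$ that is orthogonal to $u_j$ and to the $s(r+1)$ vectors $Q'_lu_i$. This is possible because the eigenspace has dimension at least $d$. The second sum in \eqref{eq:key} vanishes at all pairs $(u_i,v_j)$. Consequently, the matrix
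$$K_{ij}:=\frac{\psi_g(u_i,v_j)}{x_ix_j},\qquad0\leq i,j\leq r,$$
has rank at most $r$ and is singular.

Each pair $u_i,v_j$ is orthonormal. The right-hand side of \eqref{eq:psimin} is monotone and homogeneous in $C$. By the calculation in \eqref{eq:psiM}, applied to $\tilde C$, the number $\psi_\Mb(u_i,v_j)$ is within a factor $\eta$ of $x_ix_j/(x_i+x_j)$. With the optimal constants in \eqref{eq:cond}, we get
$$\lambda_1/\eta\leq(x_i+x_j)K_{ij}\leq\lambda_2\eta .$$
Set $D=\eta^2\lambda_2/\lambda_1$. A positive multiple of $K$ has the entries $(1+\delta_{ij})/(x_i+x_j)$ with $|\delta_{ij}|\leq(D-1)/(D+1)$. As $K$ is singular, Lemma~\ref{lem:cauchy} implies $(D-1)/(D+1)\geq\zeta_r(b/a)$, that is, $D\geq D_r(b/a)$.
\qed

The number $s$ enters only through the multiplicity, so the price is set by the number of transposed terms. The parameter $\eta$ shows that exactly repeated eigenvalues are not needed. It is enough that $C$ has $d$ eigenvalues near each alternation point.

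\begin{corollary}\label{cor:exact}
Let $A$ have $p$ positive and $q$ negative eigenvalues, and let $d=s(r+1)+2$.
\begin{itemize}
\item[i)] Consider $\Og(p,q)$ with $\Mb=I_n$. If $s\geq r$ and $p,q\geq(r+1)d$, then for every $R>1$,
$$\min_{g\text{ of type }(r,s)}\ \max_{\|X\|\leq R}\ \cond_X(g)=D_r(R^4).$$
The minimum is attained by the ADI metric with the optimal shifts for $[R^{-2},R^2]$.
\item[ii)] If $\min(p,q,\lceil k/2\rceil)\geq(r+1)d$, then no metric of type $(r,s)$ on $\iSt_{A,J}(k,n)$ has a bounded condition number relative to a constant $\Mb$. More precisely, for each $b>a_0$, there is a point with $\|C\|\leq b$ at which all such metrics satisfy $\cond_X(g)\geq D_r(b/a_0)$.
\end{itemize}
\end{corollary}

{\it Proof}
Apply Lemma~\ref{lem:spectra} to the alternation points for $[R^{-2},R^2]$ or $[a_0,b]$, each repeated $d$ times, and use Theorem~\ref{thm:exact} with $\eta=1$. Theorem~\ref{thm:upper}\,i) gives the upper bound in i), and \eqref{eq:Dr} gives the unboundedness in ii).
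\qed

Table~\ref{tab:price} lists some values, which follow from the recursion in \eqref{eq:Dr}.

\begin{table}[ht]
\centering
\caption{\label{tab:price}Worst-case condition numbers, rounded, for $\|X\|\leq R$ in the setting of Corollary~\ref{cor:exact}\,i).}
\footnotesize
\begin{tabular}{c c c c c c}
\toprule
$R$ & generalized canonical & $D_1(R^4)$ & $D_2(R^4)$ & $D_4(R^4)$ & $D_8(R^4)$\\
\midrule
$10$ & $10^4$ & $50.0$ & $3.61$ & $1.21$ & $1.005$\\
$100$ & $10^8$ & $5000$ & $35.4$ & $3.06$ & $1.16$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
On the symplectic Stiefel manifold \cite{GSAS21}, the matrix $A$ is skew-symmetric, and $Z$ is tangent when $N^TZ$ is symmetric. Theorems~\ref{thm:upper}, \ref{thm:every}, and~\ref{thm:exact} hold there with $C=N^T\Mb^{-1}N$. One exchanges symmetric and skew-symmetric matrices in the proofs. This adds the indices $i=j$ in Proposition~\ref{prop:kernel} and changes signs in $\Xi_{ij}$ and in \eqref{eq:key}, which affects none of the estimates.
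\end{remark}

\section{Gradient descent under Lyapunov-free metrics}\label{sec:descent}
We start with general cost functions. Let $\mathcal R$ be a retraction, and write $\grad_\Mb f=\PM(\nabla\bar f)$. Besides a fixed metric, we consider a \emph{random-shift metric}. Given a finite set of shifts, one draws $\omega$ uniformly from it, independently at each step, and uses the kernel
\begin{equation}\label{eq:random}
\varphi_\omega(x,y)=\frac{\omega}{(\omega+x)(\omega+y)}
\end{equation}
of length one. By \eqref{eq:adi}, $(x+y)\varphi_\omega(x,y)$ lies in $(0,1)$, and it is at least $\frac12(1-\frac35)=\frac15$ if $x\in[\omega/4,4\omega]$. If the set consists of $h$ shifts and covers $C$, then \eqref{eq:form} yields
\begin{equation}\label{eq:mean}
\Pc_{\varphi_\omega}\preceq\PM,\qquad\Eb\,\Pc_{\varphi_\omega}\succeq\frac1{5h}\PM .
\end{equation}
The next result combines these facts with the standard descent argument of \cite{BoumAC19}.

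\begin{theorem}\label{thm:global}
Let $f\geq f_*$ be continuously differentiable, and let $L>0$. Assume that at every $X$ with $f(X)\leq f(X_0)$, the spectrum of $C$ lies in $[a,b]$ and
$$f(\mathcal R_X(Z))\leq f(X)+\langle\nabla\bar f(X),Z\rangle+\tfrac L2\|Z\|_\Mb^2$$
for all $Z\in T_X$ with $\|Z\|_\Mb\leq\|\grad_\Mb f(X)\|_\Mb/L$. Then the iteration $X_{i+1}=\mathcal R_{X_i}(-\Pc_i(\nabla\bar f(X_i))/L)$ satisfies
$$\min_{0\leq i<j}\Eb\,\|\grad_\Mb f(X_i)\|_\Mb^2\leq\gamma\,\frac{2L(f(X_0)-f_*)}{j}$$
in each of the following cases:
\begin{itemize}
\item[i)] $\Pc_i=\Pc_\varphi/(1+\zeta_r(\kappa))$ for the optimal ADI kernel of length $r$, and $\gamma=D_r(\kappa)$;
\item[ii)] $\Pc_i$ belongs to the random-shift metric with the shifts $4a\cdot16^l$, $0\leq l<h:=\lceil\log_{16}\kappa\rceil$, and $\gamma=5h$.
\end{itemize}
\end{theorem}

{\it Proof}
In both cases, $\Pc_i\preceq\PM$, and the mean of $\Pc_i$ given $X_i$ is at least $\PM/\gamma$. This follows from Proposition~\ref{prop:kernel} and from \eqref{eq:mean}, respectively. Let $G=\nabla\bar f(X_i)$. By \eqref{eq:step},
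$$\|\Pc_i(G)\|_\Mb^2\leq\langle G,\Pc_i(G)\rangle\leq\|\grad_\Mb f(X_i)\|_\Mb^2 .$$
The assumption therefore applies and gives $f(X_{i+1})\leq f(X_i)-\langle G,\Pc_i(G)\rangle/(2L)$. So the iterates stay in the sublevel set, and the expected decrease is at least $\Eb\|\grad_\Mb f(X_i)\|_\Mb^2/(2L\gamma)$. Summation over $i$ completes the proof.
\qed

Solving the Lyapunov equation at every step corresponds to $\gamma=1$. To see that a slowdown cannot be avoided, consider the consistent Procrustes problem
\begin{equation}\label{eq:procrustes}
f(X)=\tfrac12\|FX-FX_*\|_F^2,\qquad X_*\in\iSt_{A,J}(k,n),
\end{equation}
where $F$ has full column rank. Its Hessian at $X_*$ is the tractable metric with $\Mb=F^TF$. For every retraction, the linearization at $X_*$ of a gradient step with metric $g_j$ and step size $\tau_j>0$ is
\begin{equation}\label{eq:lin}
E_{j+1}=E_j-\Ac_jE_j,\qquad\Ac_jE:=\tau_j\Pc_{g_j}(\Mb E),\qquad E_j\in T_{X_*}.
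\end{equation}
The operator $\Ac_j$ is self-adjoint and positive-definite for $\langle\cdot,\cdot\rangle_\Mb$. The Armijo condition with parameter $\beta\in(0,1)$ holds for the model $\frac12\|E\|^2_\Mb$ at every $E$ if and only if
\begin{equation}\label{eq:armijo}
\Ac_j\preceq2(1-\beta)I .
\end{equation}

\begin{theorem}\label{thm:procrustes}
Consider the problem \eqref{eq:procrustes}, and let all metrics have type $(r,s)$. In ii) and iii), assume that $m:=\lfloor\sigma(X_*)/2\rfloor\geq1$.
\begin{itemize}
\item[i)] For a fixed metric $g$, the least spectral radius of \eqref{eq:lin} over all fixed step sizes is $(\cond_{X_*}(g)-1)/(\cond_{X_*}(g)+1)$. In the setting of Corollary~\ref{cor:exact}\,i), with $F=I_n$, the minimum over $g$ of its maximum over $\|X_*\|\leq R$ is $\zeta_r(R^4)$. For the generalized canonical metric, that maximum is $(R^4-1)/(R^4+1)$.
\item[ii)] Let the pairs $(g_j,\tau_j)$ be chosen independently of $E_0$, possibly at random, and let them satisfy \eqref{eq:armijo}. For each $j$, there is $E_0$ with $\|E_0\|_\Mb=1$ and
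$$\Eb\,\|E_j\|_\Mb\geq1-\sqrt{\frac{5(r+s)j}{\beta m}} .$$
\item[iii)] There is $E_0\neq0$ with the following property. Let the metrics $g_j$ be chosen in any way, and replace \eqref{eq:lin} by the requirement that $E_j-E_0$ lie in the span of $\Pc_{g_i}(\Mb E_i)$, $i<j$. Then, for all $j$,
$$\|E_j\|_\Mb^2\geq\Big(1-\frac{5(r+s+1)^j}{m}\Big)\|E_0\|_\Mb^2 .$$
\end{itemize}
\end{theorem}

{\it Proof}
We will use that $\Mb\PM(G)=G-NU$ with $U$ symmetric, by \eqref{eq:PM}. Every gradient operator annihilates $NU$, and $NU$ is orthogonal to $T_{X_*}$. For $E=\PM(G)$, it follows that
\begin{equation}\label{eq:transfer}
\|E\|_\Mb^2=\langle G,\PM(G)\rangle,\qquad\langle E,\Pc_g(\Mb E)\rangle_\Mb=\langle G,\Pc_g(G)\rangle .
\end{equation}

i) By \eqref{eq:transfer}, the extreme eigenvalues of $E\mapsto\Pc_g(\Mb E)$ are the optimal constants in \eqref{eq:cond}. The minimum of $\max(|1-\tau\lambda_1|,|1-\tau\lambda_2|)$ over $\tau$ is $(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$. The other claims follow from Corollary~\ref{cor:exact}\,i), Remark~\ref{rem:group}, and Lemma~\ref{lem:spectra}\,ii).

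ii) We use an estimate in the spirit of the union bound for sequential projections \cite{Gao15}. By \eqref{eq:armijo}, $\|\Ac_lE\|_\Mb^2\leq2(1-\beta)\langle E,\Ac_lE\rangle_\Mb$. Hence
\begin{align*}
\|E_0-E_{l+1}\|_\Mb^2-\|E_0-E_l\|_\Mb^2&=2\langle E_0-E_l,\Ac_lE_l\rangle_\Mb+\|\Ac_lE_l\|_\Mb^2\\
&\leq2\langle E_0,\Ac_lE_l\rangle_\Mb-2\beta\langle E_l,\Ac_lE_l\rangle_\Mb\\
&\leq\frac1{2\beta}\langle E_0,\Ac_lE_0\rangle_\Mb ,
\end{align*}
where the last step completes a square. Let $E_0$ be the normalization of $\PM(Ne_{2i-1}e_{2i}^T)$. Then \eqref{eq:transfer} gives $\langle E_0,\Ac_lE_0\rangle_\Mb=\tau_l\theta_i(g_l)$. It also shows that \eqref{eq:armijo} implies $\tau_l\Pc_{g_l}\preceq2\PM$. By Lemma~\ref{lem:capacity}\,iii),
$$\sum_{i=1}^m\tau_l\theta_i(g_l)\leq10(r+s).$$
Sum over $l<j$ and average over $i$. For at least one $i$, we obtain $\Eb\|E_0-E_j\|_\Mb^2\leq5(r+s)j/(\beta m)$. The triangle and Cauchy--Schwarz inequalities yield the claim.

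iii) By Lemma~\ref{lem:capacity}\,ii), applied to the tractable metric, there is $\varepsilon$ such that $E_0=\PM(G_\varepsilon)$ satisfies $\|E_0\|_\Mb^2\geq m/5$. Put $\Delta_j=E_j-E_0$, and let $\varrho_j$ be the sum of the ranks of the first $j$ directions. Then $\rank\,\Delta_j\leq\varrho_j$. The next direction equals $\Pc_{g_j}(G_\varepsilon+\Mb\Delta_j)$, so its rank is at most $(r+s)(1+\varrho_j)$. By induction, $1+\varrho_j\leq(r+s+1)^j$. Lemma~\ref{lem:capacity}\,i) now gives
\begin{align*}
\|E_j\|_\Mb^2&=\|E_0\|_\Mb^2+2\langle G_\varepsilon,\Delta_j\rangle+\|\Delta_j\|_\Mb^2\\
&\geq\|E_0\|_\Mb^2-2\sqrt{\varrho_j}\,\|\Delta_j\|_\Mb+\|\Delta_j\|_\Mb^2\geq\|E_0\|_\Mb^2-\varrho_j ,
\end{align*}
which proves the claim.
\qed

\begin{remark}
The bound in ii) has the right order for a fixed type. Take a cover with at most $\sigma(X_*)$ shifts, and use the random-shift metric with $\tau_j=1$. By \eqref{eq:mean} and \eqref{eq:transfer}, it satisfies \eqref{eq:armijo} with $\beta=\frac12$, and
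$$\Eb\|E_j\|_\Mb^2\leq\Big(1-\frac1{5\sigma(X_*)}\Big)^j\|E_0\|_\Mb^2 .$$
Statement iii) covers Barzilai--Borwein step sizes, as used in \cite{TAOS}, as well as momentum and conjugate gradients, all applied to the quadratic model. At the point \eqref{eq:sigmaR}, and for fixed $r,s,\beta$, halving the error takes $\Omega(\log R)$ steps in case ii) and $\Omega(\log\log R)$ steps in case iii). With the tractable metric itself, \eqref{eq:lin} terminates after one step.
\end{remark}

\section{Conclusions}\label{sec:concl}
The length of a gradient formula that approximates a tractable metric within a factor $17/8$ is governed by the number of orders of magnitude in the spectrum of the Lyapunov coefficient. On balls in $J$-orthogonal groups of large signature, the best formula of a given length comes from Zolotarev's shifts. The generalized canonical metric is well conditioned where that coefficient is nearly scalar. Far from such points, one shifted solve or, on the group, one additional inversion-free term reduces its worst-case condition number to about the square root.

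The results have limits. The lower bounds concern formulae built from sums, transposes, products, and inverses. They do not apply to entrywise operations on the transformed gradient, which direct Lyapunov solvers \cite{BartS72} use. The iteration lower bounds concern the quadratic model at a solution, and the constants in Corollary~\ref{cor:loglog} do not match. We have not carried out numerical experiments, so the running times of the new metrics remain to be compared.

\end{document}
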